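# THE GRADIENT-PROJECTION ALGORITHM AT AND AROUND THE CRITICAL STEPSIZE 2/L

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the gradient-projection algorithm and its proximal extension for solvable convex problems in Hilbert spaces whose smooth term has a globally $L$-Lipschitzian gradient. We give a scalar sufficient condition for weak convergence which allows stepsizes $\lambda_n$ on both sides of $2/L$, and we derive exact criteria from it. If $\lambda_n\to 2/L$, the algorithm is uniformly stable and weakly convergent on all problems if and only if it is so on the function $Lx^2/2$ from every starting time. For bounded stepsizes with $\lambda_nL\ge 2-c/(n+1)$, the worst-case residual tends to zero if and only if $\max_{k\le n}(k+1)^{-1}\prod_{j=k}^{n-1}|1-\lambda_jL|$ does, and the two quantities then have the same order. In this class the quadratic function decides convergence when $c\le1$. For every $c>1$ there are stepsizes that work on all unconstrained convex quadratics and fail on a convex function of two variables. For $\lambda_n\equiv2/L$, every orbit converges weakly to a cycle of length at most two whose midpoint is a minimizer.

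2020 *Mathematics Subject Classification.* 47H09, 47J25, 65K05, 90C25.

*Key words and phrases.* Constrained convex minimization problem, gradient-projection algorithm, critical stepsize, long steps, weak convergence, worst-case rate.

## 1. Introduction

Throughout, $H$ is a real Hilbert space, and $f:H\to\mathbb R$ is convex with a gradient that is $L$-Lipschitzian on $H$, where $L>0$. The gradient-projection algorithm (GPA) minimizes $f$ over a nonempty closed convex set $C$ by the rule $x_{n+1}=P_C(x_n-\lambda_n\nabla f(x_n))$. We treat the more general problem

$$\text{minimize } F:=f+\varphi, \tag{1.1}$$

where $\varphi$ is proper, convex and lower semicontinuous and $S:=\arg\min F\neq\emptyset$. We keep the name GPA for the iteration

$$x_{n+1}=\operatorname{prox}_{\lambda_n\varphi}(x_n-\lambda_n\nabla f(x_n)),\qquad \lambda_n>0,\quad n\ge0. \tag{1.2}$$

The projected case arises when $\varphi$ is the indicator function of $C$.

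The standard theorem gives weak convergence when $0<\inf\lambda_n\le\sup\lambda_n<2/L$; see [6, 21]. Ceng, Ansari and Yao [5] and Jung [13] designed regularized, strongly convergent variants in which $\lambda_n$ tends to the excluded endpoint $2/L$. Their control parameter is $\alpha_n=(2-\lambda_nL)/4$, and their explicit schemes require

$$\alpha_n>0,\qquad \alpha_n\to0,\qquad \textstyle\sum_n\alpha_n=\infty. \tag{1.3}$$

The first condition makes each step an averaged mapping, and the analysis rests on this fact. This raises a question about the underlying algorithm. *For which stepsizes tending to $2/L$ does the GPA itself converge, and how fast, if $\alpha_n$ may vanish or change sign?* A step with $\alpha_n<0$ can be expansive, and the expansions need not be summable.

Earlier work on large stepsizes has mainly designed particular schedules. Following Drori and Teboulle [7], Teboulle and Vaisbourd [19] and Rotaru, Glineur and Patrinos [17] obtained tight rates for certain stepsizes increasing to $2/L$. Grimmer [9] and Altschuler and Parrilo [1] accelerated gradient descent with steps longer than $2/L$; see also [10, 22], and [4] for the proximal case. Lower bounds for such schedules appear in [12, 14, 20]. Our concern is to decide whether a given schedule converges.

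Put

$$h_n=\lambda_nL,\qquad \Pi_{k,n}=\prod_{j=k}^{n-1}|1-h_j|,\qquad \Gamma_n=\max_{0\le k\le n}\frac{\Pi_{k,n}}{k+1},$$

with $\Pi_{n,n}=1$. The GPA converges on $Lx^2/2$ from every starting time exactly when

$$\lim_{n\to\infty}\Pi_{k,n}=0\quad\text{for every }k. \tag{Q}$$

We call the stepsizes *universally convergent* if every orbit of (1.2), for every problem (1.1), converges weakly to a point of $S$. We call them *uniformly stable* if there is $M$ such that $\|x_n-z\|\le M\|x_k-z\|$ for every problem, every $z\in S$, every run started at any time $k$, and all $n\ge k$. The *worst-case residual* is

$$E_n=\sup\frac{d(0,\partial F(x_n))}{L\,d(x_0,S)},$$

where the supremum is over all $H$, all problems (1.1) and all $x_0\notin S$.

In this paper we first prove a convergence theorem for stepsizes that admit numbers $r_n$, $n\ge n_0$, with

$$\inf_n r_n>1,\qquad r_{n+1}\le r_n+h_n,\qquad |1-h_n|\,r_{n+1}\le r_n \tag{1.4}$$

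(Theorem 3.1). Combining it with a planar construction, we obtain the following answers.

1. If $\liminf h_n\ge2$, the stepsizes are uniformly stable and universally convergent if and only if $\sup_{k\le n}\Pi_{k,n}<\infty$ and (Q) holds (Theorem 3.3).
2. If $\{h_n\}$ is bounded and $h_n\ge2-c/(n+1)$, then $E_n\to0$ if and only if $\Gamma_n\to0$. In that case $E_n$ has the exact order $\Gamma_n$ (Theorem 3.4).
3. Condition (Q) implies universal convergence throughout the latter class if and only if $c\le1$ (Corollary 3.5).

We also find the exact convergence region for stepsizes of period two, and we describe the orbits at the constant stepsize $2/L$.

## 2. Preliminaries and Lemmas

We write $\rightharpoonup$ for weak convergence. The notation $a_n\asymp b_n$ means that $a_n/b_n$ lies between two positive constants for large $n$. Dividing $f$ and $\varphi$ by $L$ replaces $\lambda_n$ by $h_n$, so **we take $L=1$ in this section and in all proofs.**

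**Lemma 2.1** ([2]; [3, Theorem 18.15]). *For $x,y\in H$,*

$$\tfrac12\|\nabla f(x)-\nabla f(y)\|^2\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\tfrac12\|x-y\|^2.$$

*In particular, $\|\nabla f(x)-\nabla f(y)\|^2\le\langle\nabla f(x)-\nabla f(y),x-y\rangle$.*

**Lemma 2.2** ([15]). *Let $U:H\to H$ be nonexpansive.*

(a) *If $u_n\rightharpoonup u$ and $u_n-Uu_n\to0$, then $Uu=u$.*

(b) *If $U$ has a fixed point and $U^{n+1}x-U^nx\to0$, then $\{U^nx\}$ converges weakly.*

The next lemma is a form of the interpolation theorem of Taylor, Hendrickx and Glineur [18].

**Lemma 2.3.** *Let $(y_n,g_n,t_n)\in H\times H\times\mathbb R$ be a finite or infinite sequence such that, for all relevant indices,*

$$t_i\ge t_j+\langle g_j,y_i-y_j\rangle,\qquad 0\le t_j\le\langle g_j,y_j\rangle,\qquad y_n-y_{n+1}=g_{n+1}+(h_n-1)g_n.$$

*Then there is a convex $f$ with $1$-Lipschitzian gradient, minimized at $0$, such that $x_n=y_n+g_n$ is an orbit of (1.2) with $\varphi=0$ and $\nabla f(x_n)=g_n$.*

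*Proof.* The function $\psi(y)=\max\{0,\sup_j(t_j+\langle g_j,y-y_j\rangle)\}$ is convex and lower semicontinuous, with $\psi(0)=0$ and $g_j\in\partial\psi(y_j)$. Its Moreau envelope $f$ is minimized at $0$ and has gradient $I-\operatorname{prox}_\psi$. Thus $\nabla f(x_n)=g_n$, and the last hypothesis says that $x_{n+1}=x_n-h_ng_n$. □

**Lemma 2.4.** *If (Q) fails, then some unconstrained problem on $\mathbb R$ has an orbit with $f'(x_n)\not\to0$. Hence (Q) is necessary for universal convergence.*

*Proof.* Suppose $\Pi_{k,n}\not\to0$. Then $h_m\ne1$ and $\Pi_{m,n}\not\to0$ for every $m\ge k$. Take the Huber function, with $f'(x)=\max\{-1,\min\{1,x\}\}$. Each mapping $I-h_nf'$ is onto, and it is finite-to-one for $n\ge k$. Only countably many values of $x_k$ therefore lead to $0$ in finitely many steps. Choose $x_0$ so that $x_k$ is not one of them. If $x_n\to0$, then $|x_n|=\Pi_{m,n}|x_m|$ for some $m\ge k$ and all $n\ge m$, a contradiction. □

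We now normalize the problem. Fix $z\in S$ and put $w=\nabla f(z)$, so that $-w\in\partial\varphi(z)$. Replace $f$ and $\varphi$ by

$$f-f(z)-\langle w,\cdot-z\rangle\quad\text{and}\quad \varphi-\varphi(z)+\langle w,\cdot-z\rangle .$$

This changes neither (1.2) nor $\partial F$. Both new functions are nonnegative and their sum vanishes on $S$. We may thus assume that **$f,\varphi\ge0$ and $f=\varphi=0$ on $S$.** For $z\in S$, $G\in\partial F(x)$ and $r\ge1$, define

$$V(x,G,r)=\|x-z\|^2+2\varphi(x)+2(r-1)F(x)+r(r-1)\|G\|^2. \tag{2.1}$$

This quantity is nondecreasing in $r$.

**Lemma 2.5.** *Let $G\in\partial F(x)$ and $h>0$. Put*

$$x'=\operatorname{prox}_{h\varphi}(x-h\nabla f(x)),\quad p=\frac{x-x'}h,\quad e=\nabla f(x)-\nabla f(x'),\quad G'=p-e.$$

*Then $G'\in\partial F(x')$. If $r,r'\ge1$, $r'\le r+h$ and $|1-h|r'\le r$, then $V(x',G',r')\le V(x,G,r)$. If also $h\ge1$, then*

$$V(x',G',r')\le V(x,G,r)-2(r+h-r')F(x-p). \tag{2.2}$$

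*Proof.* Write $g=\nabla f(x)$, $s=G-g\in\partial\varphi(x)$ and $s'=p-g\in\partial\varphi(x')$. Then $G'=\nabla f(x')+s'\in\partial F(x')$. Set

$$\beta=\varphi(x)-\varphi(x')-h\langle s',p\rangle,\qquad \Phi=F(x)-\beta,\qquad \kappa=r+h-r'.$$

Convexity gives $0\le\beta\le h\langle s-s',p\rangle$. Since $G-p=s-s'$,

$$\|G\|^2\ge\|p\|^2+2\beta/h+\|G-p\|^2. \tag{2.3}$$

By Lemma 2.1,

$$F(x')\le\Phi-h\langle G',p\rangle-\tfrac12\|e\|^2. \tag{2.4}$$

The same lemma gives $\langle g,x-z\rangle\ge f(x)+\frac12\|g\|^2$. Also $\langle s',x-z\rangle\ge\varphi(x')+h\langle s',p\rangle=\varphi(x)-\beta$. Hence $\langle p,x-z\rangle\ge\Phi+\frac12\|g\|^2$. Moreover,

$$h\|g\|^2=h\|p-s'\|^2\ge h\|p\|^2-2(\varphi(x)-\varphi(x')-\beta).$$

Expanding $\|x-z-hp\|^2$, we obtain

$$\|x'-z\|^2+2\varphi(x')\le\|x-z\|^2+2\varphi(x)-2\beta-2h\Phi+(h^2-h)\|p\|^2. \tag{2.5}$$

Now use (2.5), (2.4) and (2.3) with multipliers $1$, $2(r'-1)$ and $r(r-1)$, and substitute $G'=p-e$. Collecting terms gives

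$$\begin{aligned}V(x',G',r')-V(x,G,r)\le{}&\|(r'-h)p-(r'-1)e\|^2-r^2\|p\|^2\\&-2\kappa\big(\Phi-\tfrac12\|p\|^2\big)-\frac{2r(r+h-1)}h\,\beta.\end{aligned} \tag{2.6}$$

By Lemma 2.1, $\|e-\frac h2p\|\le\frac h2\|p\|$. The triangle inequality therefore yields

$$\|(r'-h)p-(r'-1)e\|\le\max\{|r'-h|,\ r'|1-h|\}\,\|p\|\le r\|p\|,$$

where we used $h-r'\le h-1\le r'|1-h|$. So the first line on the right of (2.6) is nonpositive.

Suppose $h\ge1$. Then $x-p=(1-\frac1h)x+\frac1hx'$. Lemma 2.1 and the convexity of $\varphi$ give

$$F(x-p)\le F(x)-\tfrac12\|p\|^2-\frac\beta h=\Phi-\tfrac12\|p\|^2+\frac{h-1}h\beta.$$

Since $0\le\kappa\le r+h-1$ and $0\le h-1\le r$, inequality (2.2) follows from (2.6).

Suppose $h<1$. The choice $r'=r+h$ satisfies the hypotheses, because $(1-h)(r+h)\le r$. For this choice $\kappa=0$, and (2.6) proves the claim. Smaller values of $r'$ are covered by monotonicity. □

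The last lemma provides our lower bounds. In it, a slow descent along the first coordinate excites an oscillation in the second coordinate at prescribed times. We assume that, for some $c>0$ and $\bar h\ge2$,

$$2-\frac c{n+1}\le h_n\le\bar h\qquad\text{for all }n\ge0, \tag{2.7}$$

and we put $k_0=5\lceil2c\rceil$ and $\Lambda=9^{2c}$.

**Lemma 2.6.** *Assume (2.7). Let $k_0\le k_1<k_2<\cdots$ be finitely or infinitely many integers. For $m\ge1$ put $q_m=\lfloor k_m/5\rfloor$ and $J_m=\{2q_m+1,\dots,3q_m\}$. Let $\varepsilon_m,\tau_m>0$ with $\sum_m\varepsilon_m\le1$, and define*

$$\sigma_n=\sum_m\tau_m\mathbf 1_{J_m}(n),\qquad b_0=0,\qquad b_{n+1}=(h_n-1)b_n+\sigma_n+\sigma_{n+1}. \tag{2.8}$$

*Suppose that, for every $m\ge1$,*

$$b_{k_m}\le\frac{\varepsilon_m}{2\Lambda q_m},\qquad \sup_nb_n\le2\varepsilon_mq_m. \tag{2.9}$$

*Then some unconstrained problem on $\mathbb R^2$ has an orbit with $d(x_0,S)\le20\bar h$ and $\|\nabla f(x_n)\|\ge b_n$ for all $n$.*

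*Proof.* **Step 1.** We construct the first coordinate. For a nonincreasing summable sequence $v_n\ge0$, set

$$d_n=v_{n+1}+(h_n-1)v_n,\quad \bar v_n=\frac{v_n+v_{n+1}}2,\quad \xi_n=\sum_{l\ge n}d_l,\quad t_n=\sum_{l\ge n}\bar v_ld_l.$$

Then $\xi_0+v_0=\sum_nh_nv_n$, and

$$D(i,j):=t_i-t_j-v_j(\xi_i-\xi_j)=\sum_{\min(i,j)\le l<\max(i,j)}|\bar v_l-v_j|\,d_l. \tag{2.10}$$

Fix $m$, and drop it from the notation until Step 3. Take

$$v_n=q^{-2}\min\{4q,\max\{5q-n,0\}\}.$$

Then $\sum_nh_nv_n\le20\bar h$. For $n<q$ we have $d_n=h_nv_n\ge0$. For $n\ge q$ we have $h_n-1\ge\frac12$, so $d_n\ge v_{n+1}\ge0$. We claim that

$$D(i,j)\ge\frac1{2q^3}\quad\text{if } i\ne j \text{ and } \{i,j\}\cap J\ne\emptyset, \tag{2.11}$$

$$D(i,j)\ge\frac1q\quad\text{if } i\in J \text{ and } j\notin[q,k]. \tag{2.12}$$

In case (2.11), the sum (2.10) contains an index $l\in[2q,3q]$. For this index, $|\bar v_l-v_j|\ge1/(2q^2)$ and $d_l\ge1/q$.

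In case (2.12) with $j<q$, use the indices $q\le l<2q$. Their factors $|\bar v_l-v_j|$ sum to $\frac12$, and $d_l\ge3/q$. With $j>k$, use the indices $3q\le l<4q$, for which both factors are at least $1/q$.

**Step 2.** We estimate the oscillation. Since $b_n=0$ for $n\le2q_1$, all $b_n$ are nonnegative. We have $k\le9q$, and $1-t\ge e^{-2t}$ on $[0,\frac12]$. Hence $\Pi_{j,k}\ge(q/k)^{2c}\ge1/\Lambda$ for $q\le j\le k$. By (2.8), $b_k\ge\Pi_{j,k}b_j$ for these $j$, and $b_k\ge\tau\sum_{l\in J}\Pi_{l,k}$. Thus

$$b_j\le\Lambda b_k\quad(q\le j\le k),\qquad \tau\le\Lambda b_k/q. \tag{2.13}$$

By (2.9), it follows that $b_j\le\varepsilon/(2q)$ on $[q,k]$ and that $\tau\le\varepsilon/(2q^2)$. Use (2.11) when $j\in[q,k]$. Otherwise use (2.12) and $b_j\le2\varepsilon q$. In both cases,

$$b_j\,\tau\,(\mathbf 1_J(i)+\mathbf 1_J(j))\le\varepsilon^2D(i,j)\qquad(i\ne j). \tag{2.14}$$

**Step 3.** We superpose the scales. Denote the objects of Step 1 by $v^{(m)}$ and $D^{(m)}$. Let $\xi$, $t$ and $D$ now be those belonging to $v=\sum_m\varepsilon_mv^{(m)}$. Each of the two factors in (2.10) is the $\varepsilon_m$-weighted sum of the corresponding nonnegative factors. Therefore $D\ge\sum_m\varepsilon_m^2D^{(m)}$, and (2.14) gives

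$$D(i,j)\ge b_j(\sigma_i+\sigma_j)\qquad(i\ne j).$$

Put $y_n=(\xi_n,(-1)^{n+1}\sigma_n)$ and $g_n=(v_n,(-1)^nb_n)$. The last inequality implies the first hypothesis of Lemma 2.3. The second follows on letting $i\to\infty$, since $t_j\ge0$ and $(y_i,t_i)\to0$. The third is the definition of $d_n$ together with (2.8). Finally, $\|x_0\|=\xi_0+v_0\le20\bar h$. □

## 3. Main results

In this section:

- $f$, $\varphi$, $F$ and $S\ne\emptyset$ are as in (1.1);
- $\{x_n\}$ is generated by (1.2) from an arbitrary $x_0\in H$, and $R=d(x_0,S)$;
- a *weight sequence* is a sequence $\{r_n\}_{n\ge n_0}$, with $n_0\ge1$, that satisfies (1.4).

**Theorem 3.1.** *Suppose that the stepsizes admit a weight sequence. There is a constant $M$, depending only on $\{h_n\}$ and $\{r_n\}$, such that the following hold.*

(a) *For $n\ge n_0$ and $z\in S$,*

$$\|x_n-z\|\le M\|x_0-z\|,\qquad d(0,\partial F(x_n))\le\frac{MLR}{r_n},\qquad F(x_n)-\min F\le\frac{MLR^2}{r_n}.$$

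(b) *If $r_n\to\infty$, then $\{x_n\}$ converges weakly to a point of $S$.*

(c) *The same conclusion holds if (Q) holds and*

$$\sup_n\frac{(1-|1-h_n|)\,r_{n+1}}{h_n}<\infty. \tag{3.1}$$

*Condition (3.1) is automatic when $\{r_n\}$ is bounded.*

(d) *If $h_n\ge1$ for $n\ge n_0$, then the points $\bar x_n=x_n+(x_{n+1}-x_n)/h_n$ converge weakly to a point of $S$, whether or not (Q) holds. Moreover,*

$$\sum_{n\ge n_0}h_n(F(\bar x_n)-\min F)\le MLR^2.$$

*Proof.* Put $p_n=(x_n-x_{n+1})/h_n$ and $G_{n+1}=p_n-\nabla f(x_n)+\nabla f(x_{n+1})\in\partial F(x_{n+1})$. Write $V_n(r)=V(x_n,G_n,r)$. Fix $\theta\in(0,1)$ with $\theta\inf r_n\ge1$. By Lemma 2.5, the sequence $\{V_n(tr_n)\}_{n\ge n_0}$ is nonincreasing, and hence convergent, for each $t\in[\theta,1]$.

**Step 1.** We prove (a). For every $n$,

$$\|x_{n+1}-z\|\le(1+h_n)\|x_n-z\|,\qquad \|G_{n+1}\|\le(1+1/h_n)\|x_{n+1}-x_n\|.$$

Also $\varphi(x_n)\le F(x_n)\le\|G_n\|\|x_n-z\|$ for $n\ge1$. Therefore

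$$V_{n_0}(r_{n_0})\le(\|x_{n_0}-z\|+r_{n_0}\|G_{n_0}\|)^2\le M_0\|x_0-z\|^2,$$

where $M_0$ depends only on $h_0,\dots,h_{n_0-1}$ and $r_{n_0}$. Since $V_n(r_n)\le V_{n_0}(r_{n_0})$ and $r_n-1\ge(1-\theta)r_n$, assertion (a) follows. For its last two estimates, take $z=P_Sx_0$.

**Step 2.** We show that $G_n\to0$ implies weak convergence to a point of $S$. Only the first term of (2.1) depends on $z$. Subtracting the convergent sequences $V_n(r_n)$ that belong to two points of $S$, we see that

$$\lim_n\langle x_n,z-z'\rangle\quad\text{exists for all }z,z'\in S. \tag{3.2}$$

If $G_n\to0$, then $F(x_n)\to0$, so all weak cluster points of the bounded sequence $\{x_n\}$ lie in $S$. By (3.2), any two of them coincide. Since $r_n\|G_n\|$ is bounded, this proves (b).

**Step 3.** We prove (c). The function $t\mapsto V_n(tr_n)$ is a polynomial of degree at most two, in which the coefficient of $t^2$ is $r_n^2\|G_n\|^2$. These polynomials converge pointwise on $[\theta,1]$, so $r_n\|G_n\|$ has a finite limit $\ell$. If $\ell=0$, Step 2 applies. Suppose that $\ell>0$, and put

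$$\hat r_{n+1}=\min\Big\{\theta r_n+h_n,\ \frac{\theta r_n}{|1-h_n|}\Big\}\ge\theta r_{n+1},$$

where the second entry is $+\infty$ if $h_n=1$. Lemma 2.5 gives $V_{n+1}(\hat r_{n+1})\le V_n(\theta r_n)$. Hence

$$V_n(\theta r_n)-V_{n+1}(\theta r_{n+1})\ge(\hat r_{n+1}-\theta r_{n+1})\,\theta r_{n+1}\|G_{n+1}\|^2,$$

and consequently

$$\sum_n\frac{\hat r_{n+1}-\theta r_{n+1}}{r_{n+1}}<\infty. \tag{3.3}$$

Let $\Delta_n=r_n-|1-h_n|r_{n+1}\ge0$, and let $B\ge1$ be an upper bound in (3.1). Then $\Delta_n\le(r_n+h_n-r_{n+1})+Bh_n$, so

$$\theta r_n+h_n-\theta r_{n+1}\ge\min\{\theta,(1-\theta)/B\}\,\Delta_n.$$

Condition (1.4) implies $r_{n+1}\le3r_n$, as one sees by treating $h_n\le2$ and $h_n>2$ separately. For the second entry of the minimum,

$$\frac1{r_{n+1}}\Big(\frac{\theta r_n}{|1-h_n|}-\theta r_{n+1}\Big)=\frac{\theta\Delta_n}{|1-h_n|r_{n+1}}\ge\frac{\theta\Delta_n}{r_n}.$$

Thus (3.3) gives $\sum_n\Delta_n/r_n<\infty$. For a large fixed $k$, the product

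$$\frac{r_n\Pi_{k,n}}{r_k}=\prod_{j=k}^{n-1}\Big(1-\frac{\Delta_j}{r_j}\Big)$$

therefore has a positive limit. By (Q), $r_n\to\infty$, and (b) applies. The last sentence of (c) follows from $1-|1-h_n|\le h_n$.

**Step 4.** We prove (d). Applied to the weights $\theta r_n$, inequality (2.2) gives

$$2(1-\theta)h_nF(\bar x_n)\le V_n(\theta r_n)-V_{n+1}(\theta r_{n+1}).$$

Summation proves the estimate. It also shows that all weak cluster points of $\{\bar x_n\}$ lie in $S$. Since $\bar x_n$ is a convex combination of $x_n$ and $x_{n+1}$, this sequence is bounded and satisfies (3.2). It converges weakly as in Step 2. □

The following cases show that the test is exact in quite different regimes.

**Corollary 3.2.** *In each case below, the stated condition is necessary and sufficient for universal convergence.*

(i) *All $h_n$ lie in $(0,2]$. The condition is $\sum_nh_n(2-h_n)=\infty$.*

(ii) *The $h_n$ alternate between two values $0<a\le b$. The condition is $|(1-a)(1-b)|<1$ and $b<a+2$.*

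(iii) *The $h_n$ are periodic, and one period consists of steps in $(0,\sqrt2]$ with sum $a$, followed by one step $b>2$. The condition is $b<a+2$.*

*Proof.* In (i), take $r_n\equiv2$. Since $h_n(2-h_n)=1-|1-h_n|^2$, the stated condition is (Q). Theorem 3.1(c) and Lemma 2.4 apply. This also settles (ii) when $b\le2$.

For sufficiency in the other cases, choose $\omega>1$ with $\omega(b-2)<a$. In (ii), use the weight $\omega$ before the step $a$ and the weight $\omega(b-1)$ before the step $b$.

In (iii), start each period with the weight $\omega$ and add $h_n$ at each short step. This is allowed because $|1-h|(r+h)\le r$ for $r\ge1$ and $0<h\le\sqrt2$. At the long step we have the strict inequality $(b-1)\omega<\omega+a$. Multiplying the inequalities over one period gives (Q). In both cases Theorem 3.1(c) applies.

For necessity, the product condition in (ii) is (Q). If $b\ge a+2$, take the Huber function. The short steps carry $(a+b)/2$ to $(b-a)/2\ge1$, and the long step carries this point to $-(a+b)/2$. The orbit is periodic and nonconstant. □

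We turn to the critical regime. The next theorem covers every sequence $\lambda_n\to2/L$, however slowly or irregularly it converges.

**Theorem 3.3.** *Let $K=\sup_{k\le n}\Pi_{k,n}$.*

(a) *If $K<\infty$ and $\liminf h_n>2K/(K+1)$, then the stepsizes are uniformly stable. They are universally convergent if and only if (Q) holds.*

(b) *If $\liminf h_n\ge2$, then the stepsizes are uniformly stable if and only if $K<\infty$. They are uniformly stable and universally convergent if and only if $K<\infty$ and (Q) holds.*

*Proof.* For (a), take $\omega>1$ and put $r_n=\omega\sup_{m\ge n}\Pi_{n,m}\in[\omega,\omega K]$. Then $|1-h_n|r_{n+1}\le r_n$. If $\omega$ is close to $1$, then for all large $n$,

$$r_{n+1}-r_n\le(1-|1-h_n|)r_{n+1}\le\omega K\max\{2-h_n,0\}\le h_n.$$

So $\{r_n\}_{n\ge n_0}$ is a bounded weight sequence for some $n_0$. Theorem 3.1(c) and Lemma 2.4 give the assertion on convergence.

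For a run started at time $k$, repeat Step 1 of that theorem at the index $\max\{n_0,k+1\}$. At most $n_0$ steps of the run precede this index. The $h_n$ are bounded above by $K+1$ and are bounded away from zero. Hence the resulting constant does not depend on $k$, which proves uniform stability.

For (b), it remains only to note that $|x_n|=\Pi_{k,n}|x_k|$ for $f(x)=x^2/2$ and $\varphi=0$. Uniform stability therefore forces $K<\infty$. □

Without uniform stability, the quadratic function need not be the worst case. The quantity $\Gamma_n$ takes its place.

**Theorem 3.4.** *Assume (2.7).*

(a) *If $\limsup\Gamma_n<2/c$, then $E_n\asymp\Gamma_n$, and the stepsizes are universally convergent if and only if (Q) holds.*

(b) *If $\{\Gamma_n\}$ is unbounded, then some unconstrained problem on $\mathbb R^2$ has an orbit with $\nabla f(x_n)\not\to0$.*

(c) *$E_n\to0$ if and only if $\Gamma_n\to0$. In that case $E_n\asymp\Gamma_n$ and the stepsizes are universally convergent.*

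*Proof.* **Step 1.** We prove the upper bound and the convergence assertion in (a). Choose $\epsilon$ with $\limsup\Gamma_n<\epsilon<2/c$, and put $r_n=\epsilon/\Gamma_n$. Since

$$\Gamma_{n+1}=\max\{|1-h_n|\Gamma_n,\ 1/(n+2)\},$$

we have $|1-h_n|r_{n+1}\le r_n$. For all large $n$ we also have

$$r_{n+1}-r_n\le(1-|1-h_n|)r_{n+1}\le c\epsilon\,\frac{n+2}{n+1}\le h_n.$$

Thus a tail of $\{r_n\}$ is a weight sequence satisfying (3.1). Theorem 3.1(a) gives $E_n=O(\Gamma_n)$. Theorem 3.1(c) and Lemma 2.4 give the equivalence with (Q).

**Step 2.** We show that $\Gamma_n=O(E_n)$ whenever $\Gamma^*=\sup_n\Gamma_n$ is finite. Note that $\Gamma^*\ge\Gamma_0=1$. Given $k\ge k_0$, use Lemma 2.6 with the single scale $k_1=k$ and with $\varepsilon_1=1$. Choose $\tau_1$ so that

$$b_k=\frac1{2\Lambda\Gamma^*(k+1)}.$$

For $j\le k$, estimate (2.13), which does not use (2.9), gives $b_j\le1$. For $j\ge k$ we have $b_j=\Pi_{k,j}b_k\le1$. Hence (2.9) holds, and

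$$E_n\ge\frac1{40\bar h\Lambda\Gamma^*}\cdot\frac{\Pi_{k,n}}{k+1}\qquad(k_0\le k\le n).$$

For $k<k_0\le n$ we have $\Pi_{k,n}\le\bar h^{k_0}\Pi_{k_0,n}$, so these indices affect only the constant. This completes (a).

**Step 3.** We prove (b). By Lemma 2.4 we may assume (Q). The numbers $\gamma_k=\max_{n\ge k}\Pi_{k,n}/(k+1)$ are then finite, and they are unbounded in $k$.

Put $\varepsilon_m=2^{-m}$. Let $b^{(m)}$ denote the solution of (2.8) when only the $m$-th scale is present. It vanishes for $n\le2q_m$ and tends to zero by (Q). Inductively, choose $k_m\ge k_0$ with $q_m$ strictly increasing and

$$q_m\ge2^m,\qquad \gamma_{k_m}\ge4\Lambda2^m,\qquad \sum_{l<m}b^{(l)}_n\le1\quad\text{for }n\ge q_m.$$

Then choose $\tau_m$ so that $\max_nb^{(m)}_n=1$.

The sequence $b=\sum_mb^{(m)}$ satisfies $b_n\le2\le2\varepsilon_mq_m$ for all $n$ and $m$, and $b_n\ge1$ infinitely often. Since $b_n\ge\Pi_{k_m,n}b_{k_m}$ for $n\ge k_m$,

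$$b_{k_m}\le\frac2{(k_m+1)\gamma_{k_m}}\le\frac{\varepsilon_m}{2\Lambda q_m}.$$

Lemma 2.6 now yields an orbit with $\limsup\|\nabla f(x_n)\|\ge1$.

**Step 4.** We prove (c). If $\Gamma_n\to0$, then (Q) holds and (a) applies. If $E_n\to0$, then $\{\Gamma_n\}$ is bounded by (b), and it tends to zero by Step 2. □

**Corollary 3.5.**

(a) *Assume (2.7) with $c\le1$. The stepsizes are universally convergent if and only if (Q) holds, and then $E_n\asymp\Pi_{1,n}$.*

(b) *For every $c>1$ there are stepsizes with $|\lambda_nL-2|\le c/(n+1)$ that have the following two properties. The GPA converges strongly on every solvable unconstrained problem with $f$ quadratic. On some unconstrained problem on $\mathbb R^2$, it has an orbit with $\nabla f(x_n)\not\to0$.*

*Proof.* In (a) we have $h_n-1\ge n/(n+1)$, so $\Pi_{1,k}\ge1/k$ for $k\ge1$. Hence $\frac12\Pi_{1,n}\le\Gamma_n\le\bar h\,\Pi_{1,n}$. Apply Theorem 3.4(c) and Lemma 2.4.

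For (b), put $h_n=2$ while $n+1<2c$. Then perform the following for $m=1,2,\dots$ in turn.

- Use $h_n=2-c/(n+1)$ until a time $k\ge1$ with $(k+1)\Pi_{0,k}\le m^{-2}$. Such a time exists because $c>1$.
- Then use $h_n=2+c/(n+1)$ until the first time $n$ with $\Pi_{0,n}\ge1/m$.

At the end of stage $m$ we have $\Pi_{0,n}\le2/m$ and $\Gamma_n\ge m$. Thus $\Pi_{0,n}\to0$, while Theorem 3.4(b) provides the planar example.

All $h_n$ lie in $[\frac32,\frac52]$. For $0<t\le\frac23$ we have $|1-h_nt|\le\max\{1-\frac32t,\frac23\}<1$. For $\frac23\le t\le1$ we have $|1-h_nt|\le|1-h_n|$. So the products $\prod_{j<n}(1-h_jt)$ are uniformly bounded on $[0,1]$ and tend to zero on $(0,1]$. The spectral theorem gives strong convergence on quadratics. □

We finish with the endpoint itself, where (Q) fails.

**Corollary 3.6.** *Let $\lambda_n\equiv2/L$, and let $T$ be the iteration mapping. Then $x_{2n}\rightharpoonup u$ and $x_{2n+1}\rightharpoonup v$, where $Tu=v$, $Tv=u$ and $(u+v)/2\in S$. Moreover,*

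$$\|x_{n+2}-x_n\|\le5R/\sqrt n\qquad(n\ge1).$$

*For each $N\ge1$, some unconstrained problem on $\mathbb R^3$ has an orbit with $\|x_{N+2}-x_N\|\ge R/\sqrt{N+2}>0$.*

*Proof.* We keep the notation of Theorem 3.1. By Lemma 2.1, $T$ is nonexpansive and $\|G_{n+1}\|\le\|p_n\|$. In particular, $\|G_1\|\le R$ and $F(x_1)\le R^2$. For $n\ge1$, inequalities (2.4) and (2.3) give

$$\tfrac12\|p_n+G_{n+1}\|^2\le F(x_n)-F(x_{n+1}),\qquad \|p_n-G_n\|^2\le\|G_n\|^2-\|G_{n+1}\|^2.$$

Since $x_n-x_{n+2}=2(p_n+G_{n+1})+2(p_{n+1}-G_{n+1})$, we get $\sum_{n\ge1}\|x_{n+2}-x_n\|^2\le24R^2$. The terms of this series are nonincreasing, which proves the rate.

Lemma 2.2(b), applied to $T^2$, gives the limits $u$ and $v$. Lemma 2.2(a), applied to $(x,y)\mapsto(Ty,Tx)$ on $H\times H$ along $(x_{2n},x_{2n+1})$, gives $Tu=v$ and $Tv=u$. Theorem 3.1(d) with $r_n\equiv2$ gives $(u+v)/2\in S$.

For the example, identify $\mathbb R^3$ with $\mathbb R\times\mathbb C$ and let $\eta=1/(4N+8)$. For $0\le n\le N+2$, put

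$$t_n=0,\qquad g_n=\big((-1)^n(1-2\eta n),\ \sqrt\eta\,\mathrm i^n\big),\qquad y_n=\big((-1)^n\eta,\ \sqrt\eta\,\mathrm i^{n+1}\big).$$

Then $y_n-y_{n+1}=g_n+g_{n+1}$ and $\langle g_j,y_j\rangle\ge0$. The number $\langle g_j,y_j-y_l\rangle$ is zero for even $j-l$, and equals $2\eta(1-2\eta j)\pm\eta\ge0$ for odd $j-l$. Lemma 2.3 yields an orbit with $R\le\|x_0\|\le\sqrt2$ and

$$\|x_{N+2}-x_N\|=2\|g_N+g_{N+1}\|\ge\sqrt{2/(N+2)}.\qquad\square$$

**Remark 3.7.** We restate two results in terms of the parameter $\alpha_n$ of [5, 13].

1) If $\sum\alpha_n^2<\infty$, the conditions of Theorem 3.3(b) become
$$\sum_n\alpha_n=+\infty\qquad\text{and}\qquad \inf_{k\le n}\sum_{j=k}^n\alpha_j>-\infty.$$
For the unregularized GPA, the second condition thus replaces the sign condition in (1.3).

2) If $\alpha_n=a/(n+1)$ for large $n$, with $a>0$, then Theorem 3.4 gives $E_n\asymp n^{-\min\{1,4a\}}$.

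**Remark 3.8.** Several ingredients have precedents.

1) For $\varphi=0$ and $r_n=1+\sum_{j<n}h_j$, the function (2.1) is the potential used in the theory of composable stepsize schedules [10, 22], which builds on [1, 7, 19]. The schedule of [19] is the one for which both recursive inequalities in (1.4) are equalities, starting from $r_0=1$. In Lemma 2.5 the weight is detached from the sum of the stepsizes and may decrease. The term $2\varphi$ handles the constraint without narrowing the admissible weights.

2) Kornowski and Shamir [14] obtain a lower bound by letting a slow descent precede a single long step. Lemma 2.6 pursues this idea in a second dimension, so that the excited oscillation survives arbitrarily many later steps.

3) For $\varphi=0$, sufficiency in Corollary 3.2(i) is the classical Krasnosel'skii–Mann theorem [16]. Corollary 3.6 is analogous to the period-two theorem of Goles and Olivos [8] for symmetric threshold networks.

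**Remark 3.9.** The bound $\inf r_n>1$ cannot be weakened to $r_n\ge1$ in Theorem 3.1(c). The steps $1,3,1,3,\dots$ satisfy (Q) and admit the weights $1,2,1,2,\dots$, but they fail by Corollary 3.2(ii). Weak convergence cannot in general be replaced by strong convergence [11, 21].

We do not claim that a weight sequence is necessary for the convergence of arbitrary stepsizes. Under (2.7) and (Q), if $2/c\le\limsup\Gamma_n<\infty$, Theorem 3.4 shows that $E_n\not\to0$ but leaves open whether every individual orbit converges.
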